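# A SHORT PROOF OF THE SPECTRAL GAP BOUND FOR ALIGNMENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zha and Zhang characterized the null space of the alignment matrix used in manifold learning. For two sections, they also bounded its smallest nonzero eigenvalue from below in terms of the squared size of the overlap. We give a short proof of the eigenvalue bound. It rests on one observation: an eigenvector belonging to a small eigenvalue is an affine function on the overlap. No basis or block reduction of the alignment matrix is needed. The original statement omits a ratio of point counts, and an example with eight points shows that it is false without it. We prove the bound with this ratio restored and show that it is then best possible. Proofs of the null space theorems are included.

**1. Introduction.** Suppose that sample points on a $d$-dimensional manifold have unknown parameter vectors $\tau_1,\ldots,\tau_N\in\mathcal R^d$, and that the samples are covered by overlapping subsets, called sections. Local tangent space alignment (LTSA) [8] estimates coordinates on each section and combines them in a positive semidefinite alignment matrix $\Phi$. With exact local coordinates, two questions arise: 1) whether the null space of $\Phi$ determines the $\tau_j$ up to an affine map, and 2) how far the rest of the spectrum lies from zero.

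Zha and Zhang [7] answer the first question through affine rigidity; see also [5] and [1]. For two sections, their answer to the second is [7, Theorem 6.2], which asserts that

$$\lambda^+_{\min}(\Phi)\ \ge\ \frac{\eta^2}{2\eta^2+\delta^2}. \tag{1.1}$$

Here $\eta$ measures the size of the overlap and $\delta$ the extent of the remaining points. This theorem has the longest proof in their paper. The proof passes from $\Phi$ to a block Gram matrix and then to the singular values of an off-diagonal block. It constructs orthonormal bases from generalized inverses and inverse square roots, uses them to reduce that block, and estimates the result. The smallest nonzero eigenvalue is studied further by Li, Li and Ye [4] and by Ye and Zhi [6], who as we recall also work with explicit bases and block reductions.¹

The purpose of this paper is to replace those constructions by a direct use of the equation $\Phi v=\lambda v$. The statement first needs a correction, because (1.1) is false in general. What we prove is

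$$\lambda^+_{\min}(\Phi)\ \ge\ \frac{\eta^2}{(1+\rho)\eta^2+\delta^2}, \tag{1.2}$$

where $\rho$ is the larger of the two sections' numbers of unshared points, divided by the number of shared points. No hypothesis is added. For $\rho\le1$, (1.2) implies (1.1). For every possible $\rho>1$, (1.1) has counterexamples. In both ranges (1.2) is attained, so it is the strongest true bound in these parameters.

Section 2 gives the definitions and section 3 a counterexample to (1.1). Section 4 treats the null space. Section 5, which does not depend on sections 3 and 4, contains the proof of (1.2). It also recovers the finer intermediate bound of [7]. Sharpness is proved in Appendix A.

REMARK. Centering at the mean of the overlap, and the quantities $\eta$ and $\delta$, come from [7]. Section 4 condenses the arguments of [7], and we claim no new idea there. Bounding the gap of a sum of projections through an inequality $\lambda\le C\lambda^2$ is a familiar device for quantum spin chains [2]. The link between the spectrum of a sum of two projections and the angles between their ranges, which lies behind section 5.3, is classical; see [3]. Our contribution is the eigenvector argument of section 5.2, which we have not seen applied to this problem.

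NOTATION. The symbol $e$ stands for an all-ones column, and $\|\cdot\|$ for the Euclidean or spectral norm. The null space, column space and Moore–Penrose inverse of $A$ are $\mathcal N(A)$, $\mathrm{span}(A)$ and $A^\dagger$. For an index set $J$, $v(J)$ is the subvector of $v$ and $T(:,J)$ the submatrix of columns of $T$ indexed by $J$. Empty vectors and matrices have norm zero. The least positive eigenvalue of $\Phi$ is $\lambda^+_{\min}(\Phi)$.

¹ The full texts of [4, 5, 6] were not at hand, and the description of their methods is from memory. Statements and numbering from [7] refer to the authors' manuscript, which we have not compared with the journal version.

**2. Alignment Matrices and Residuals.** Let $T=[\tau_1,\ldots,\tau_N]$, and let the index sets $I_1,\ldots,I_s$ cover $\{1,\ldots,N\}$. The sections are $T_i=T(:,I_i)=TS_i$, where $S_i$ is the 0-1 matrix selecting $I_i$. If $\Phi_i$ is the orthogonal projection with null space $\mathrm{span}([e,T_i^T])$, the alignment matrix is

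$$\Phi=\sum_{i=1}^sP_i,\qquad P_i=S_i\Phi_iS_i^T .$$

Call $v\in\mathcal R^N$ *affine on $J$* if there is an affine function $f:\mathcal R^d\to\mathcal R$ with $v_j=f(\tau_j)$ for all $j\in J$. Such vectors form a linear space.

For any $v$, the vector $r_i=P_iv$ is the residual of the least squares affine fit to $v$ on $I_i$. It is characterized by three properties:

- (R1) $r_i$ vanishes outside $I_i$;
- (R2) $v-r_i$ is affine on $I_i$;
- (R3) $e^Tr_i=0$ and $Tr_i=0$.

Since each $P_i$ is an orthogonal projection,

$$\Phi v=\sum_i r_i,\qquad v^T\Phi v=\sum_i\|r_i\|^2. \tag{2.1}$$

When $s=2$, put

$$O=I_1\cap I_2,\qquad A_i=I_i\setminus O,\qquad n=|O|,\qquad n_i=|A_i|.$$

If $O$ is empty, $\Phi$ is a projection and its nonzero eigenvalues equal 1. Otherwise, let $t$ be the mean of the $\tau_j$ with $j\in O$, and set

$$Z=T(:,O)-te^T,\qquad Y_i=T(:,A_i)-te^T .$$

In (1.1) and (1.2), $\eta$ is the smallest nonzero singular value of $Z$, and

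$$\delta=\max\{\|Y_1\|,\|Y_2\|\},\qquad \rho=\max\{n_1,n_2\}/n .$$

We allow $Z$ to have any rank. If $Z=0$, we read $\delta^2/\eta^2$ as $0$ and the right side of (1.2) as $1/(1+\rho)$.

**3. A Counterexample.** The following example shows that the numbers of points must enter the bound.

EXAMPLE 1. Let $d=1$ and $s=2$. Take the points $-10,10$ for $O$, the points $-3,1,2$ for $A_1$, and the points $-2,-1,3$ for $A_2$. Each section has five distinct points, so the standing assumptions of [7] hold. Here $t=0$, $\eta^2=200$ and $\delta^2=14$, and (1.1) would give $\lambda^+_{\min}(\Phi)\ge 200/414>0.48$.

Consider the following vectors, each constant on the three groups.

| | $A_1$ | $O$ | $A_2$ |
|---|---|---|---|
| $v$ | $1$ | $0$ | $-1$ |
| $r_1$ | $2/5$ | $-3/5$ | $0$ |
| $r_2$ | $0$ | $3/5$ | $-2/5$ |

The points in each group sum to zero, so (R1)–(R3) are immediate. Hence $\Phi v=r_1+r_2=\frac25v$, which contradicts (1.1). The bound (1.2) gives $200/514\approx0.389$.

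The slip occurs in the first estimate of [7, section 6.2], where $\|ee^\dagger\|^2$ is replaced by 1. The two vectors $e$ in this product have lengths $n_i$ and $n$, so the correct value is $n_i/n$. With that value, the computation in [7] also leads to (1.2).

**4. The Null Space.** In this section $s$ is arbitrary. As in [7], we assume here that the points of each section affinely span $\mathcal R^d$.

A *certificate* is a tuple $(f_1,\ldots,f_s)$ of affine functions such that $f_i(\tau_j)=f_k(\tau_j)$ whenever $j\in I_i\cap I_k$. It is *trivial* if $f_1=\cdots=f_s$. The collection of sections is *affinely rigid* if every certificate is trivial.

THEOREM 4.1 ([7, Theorem 5.2]). *The rule $v_j=f_i(\tau_j)$ for $j\in I_i$ is an isomorphism from the space of certificates onto $\mathcal N(\Phi)$. It maps the trivial certificates onto $\mathrm{span}([e,T^T])$. Hence $\mathcal N(\Phi)=\mathrm{span}([e,T^T])$ exactly when the collection is affinely rigid.*

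*Proof.* By (2.1), $\Phi v=0$ if and only if every $r_i=0$. Thus

$$\mathcal N(\Phi)=\{v:\ v\text{ is affine on every }I_i\}. \tag{4.1}$$

The rule is well defined and linear, and its image is the right side of (4.1). It is injective because an affine function that vanishes on a section is zero. Trivial certificates give exactly the vectors that are affine on $\{1,\ldots,N\}$, and these form $\mathrm{span}([e,T^T])$. □

Two sections are *fully overlapped* if their common points affinely span $\mathcal R^d$. Let $G$ be the graph on the sections whose edges are the fully overlapped pairs. *Merging* a group of sections means replacing it by its union.

COROLLARY 4.2.

1) *Merging cannot enlarge $\mathcal N(\Phi)$. Merging affinely rigid groups leaves it unchanged.*
2) *If $G$ is connected, the collection is affinely rigid.*
3) *If $G$ has no edges, and either $s=2$ or $(s,d)=(3,1)$, the collection is not affinely rigid.*
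4) *If an affinely rigid collection is split into two nonempty groups, their unions are fully overlapped.*

*Proof.* 1) A vector that is affine on a union is affine on each member. For a rigid group the converse holds, by Theorem 4.1 applied to that group. Now use (4.1).

2) In any certificate, $f_i=f_k$ along each edge of $G$.

3) A certificate has $s(d+1)$ coefficients, and each pair of sections imposes at most $d$ independent equations. In both cases the certificates form a space of dimension at least $s(d+1)-\binom s2d=d+2$. The trivial ones form a space of dimension $d+1$.

4) By 1) and Theorem 4.1, the two unions form a rigid collection. Apply 3). □

By 1) and 2), merging the connected components of $G$ preserves the null space. So 2) and 3) may be applied after any number of rounds of such merging. Together with the corollary, this gives Theorems 5.5–5.11 of [7].

**5. The Smallest Nonzero Eigenvalue.** Let $s=2$ and $O\ne\emptyset$, and put

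$$K=\rho+\delta^2/\eta^2 .$$

We first show that a residual which is affine on the overlap is controlled by its values off the overlap. We then apply this to the residuals of an eigenvector.

**5.1. Residuals on the overlap.**

LEMMA 5.1. *If the residual $r_i$ is affine on $O$, then $\|r_i(O)\|^2\le K\|r_i(A_i)\|^2$.*

*Proof.* Write $r_i(O)=ae+z$ with $z\in\mathrm{span}(Z^T)$, and let $y=r_i(A_i)$. Since $Ze=0$, we have $e^Tz=0$. By (R3), $e^Tr_i=0$ and $(T-te^T)r_i=0$. In view of (R1), these equations read

$$na=-e^Ty,\qquad Zz=-Y_iy. \tag{5.1}$$

The first gives $na^2\le(n_i/n)\|y\|^2$, by the Cauchy–Schwarz inequality. The second gives $\eta\|z\|\le\|Zz\|\le\delta\|y\|$, because $z\in\mathrm{span}(Z^T)$. (If $Z=0$, then $z=0$.) Hence $\|r_i(O)\|^2=na^2+\|z\|^2\le K\|y\|^2$. □

**5.2. The spectral gap.**

THEOREM 5.2. *Every nonzero eigenvalue $\lambda$ of $\Phi$ satisfies*

$$\lambda\ \ge\ \frac1{1+K}\ =\ \frac{\eta^2}{(1+\rho)\eta^2+\delta^2}.$$

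*Proof.* We may assume $0<\lambda<1$. Let $v$ be a unit eigenvector, so that $r_1+r_2=\lambda v$. By (R2),

$$(2-\lambda)v=(v-r_1)+(v-r_2)$$

is affine on $O$. Therefore $v$ is affine on $O$, and so is each $r_i=v-(v-r_i)$. On $A_i$ the other residual vanishes, so $r_i(A_i)=\lambda v(A_i)$. By (2.1) and Lemma 5.1,

$$\lambda=\sum_{i=1}^2\|r_i\|^2\le(1+K)\sum_{i=1}^2\|r_i(A_i)\|^2=(1+K)\lambda^2\sum_{i=1}^2\|v(A_i)\|^2\le(1+K)\lambda^2 .$$

Dividing by $(1+K)\lambda$ proves the theorem. □

REMARK. The quadratic law of [7] survives the correction. For bounded $\rho$ and $\eta/\delta\to0$, the bound is asymptotic to $(\eta/\delta)^2$. The counts also drop out if the larger set $A_i$ satisfies $\|Y_i\|^2/n_i\ge\eta^2/n$, a comparison of mean square spreads about $t$. In that case $\rho\eta^2\le\delta^2$, so $\lambda^+_{\min}(\Phi)\ge\eta^2/(\eta^2+2\delta^2)$.

**5.3. A finer bound.** Before introducing $\eta$ and $\delta$, Zha and Zhang obtain an estimate that is unaffected by the slip; it is their Theorem 6.1 combined with their inequality (6.1). As we recall, a bound of the same form appears in [4]. The eigenvector argument gives this estimate too, so the shorter route loses no accuracy. Put

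$$B=[e,Z^T],\qquad B_i=[e,Y_i^T],\qquad \kappa_i=\|B_iB^\dagger\|,\qquad c_i=\frac{\kappa_i}{\sqrt{1+\kappa_i^2}} .$$

THEOREM 5.3. *Every nonzero eigenvalue $\lambda$ of $\Phi$ satisfies $\lambda\ge1-c_1c_2$.*

*Proof.* Again assume $0<\lambda<1$ and take a unit eigenvector $v$. As shown above, $r_i(O)\in\mathrm{span}(B)$. Equations (5.1) say that $B^Tr_i(O)=-B_i^Tr_i(A_i)$, and so

$$r_i(O)=(B^\dagger)^TB^Tr_i(O)=-(B_iB^\dagger)^Tr_i(A_i).$$

Thus $\|r_i(O)\|\le\kappa_i\|r_i(A_i)\|$, or equivalently $\|r_i(O)\|\le c_i\|r_i\|$. Now $\|r_1\|^2+\|r_2\|^2=\lambda$ and $\|r_1+r_2\|^2=\lambda^2$, and the supports of $r_1$ and $r_2$ meet only in $O$. Hence

$$\lambda-\lambda^2=-2\,r_1(O)^Tr_2(O)\le2c_1c_2\|r_1\|\|r_2\|\le c_1c_2\lambda .$$

Dividing by $\lambda$ gives the claim. □

**6. Concluding Remarks.** The gap bound follows from the normal equations of least squares and the fact that an eigenvector with a small eigenvalue is affine on the overlap. The proof never identifies the null space, so it covers full and degenerate overlaps at once.

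The same proof applies to $s>2$ sections whose pairwise intersections all equal one set $O$. One replaces $2-\lambda$ by $s-\lambda$ and lets the sums, and the maxima defining $\rho$ and $\delta$, run over all sections. General overlap patterns are not treated here. Neither are the perturbation bounds of [7] or its comparison of weighted alignment matrices, which do not rely on (1.1).

**Appendix A. Sharpness of the Bound.** We show that (1.2) cannot be improved for any values of its parameters.

PROPOSITION A.1. *Let $n\ge2$ and $m\ge1$ be integers, and let $\eta,\delta>0$. There are two fully overlapped sections in dimension $d=1$, with these values of $n,\eta,\delta$ and with $n_1=n_2=m$, for which equality holds in (1.2).*

*Proof.* For $O$, choose $n$ distinct numbers with sum $0$ and sum of squares $\eta^2$. Place the other $2m$ points at $p=\delta/\sqrt m$. Let $\lambda=1/(1+K)$ and

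$$g(\tau)=\frac mn+\frac{mp}{\eta^2}\,\tau .$$

Then

$$g(p)=K,\qquad \sum_{j\in O}g(\tau_j)=m,\qquad \sum_{j\in O}\tau_jg(\tau_j)=mp. \tag{A.1}$$

Let $v$ equal $1$ on $A_1$, $0$ on $O$ and $-1$ on $A_2$. On $I_1$, the numbers $v_j-\lambda g(\tau_j)$ equal $1-\lambda K=\lambda$ for $j\in A_1$ and $-\lambda g(\tau_j)$ for $j\in O$. Extended by zero, they satisfy (R1) and (R2), and also (R3) by (A.1). So they are the entries of $r_1$.

In the same way, $r_2$ has entries $-\lambda$ on $A_2$ and $\lambda g(\tau_j)$ on $O$. Hence $\Phi v=r_1+r_2=\lambda v$. By Theorem 5.2, no positive eigenvalue is smaller. □

The repeated points are inessential. Under a small perturbation the sections stay fully overlapped, so $\dim\mathcal N(\Phi)=2$ by section 4. Then $\lambda^+_{\min}(\Phi)$ is the third smallest eigenvalue of $\Phi$ and varies continuously. Configurations of distinct points therefore come arbitrarily close to equality in (1.2), and they violate (1.1) whenever $m>n$. Letting $m\to\infty$ with $n,\eta,\delta$ fixed shows that no positive lower bound can depend on $\eta$ and $\delta$ alone.
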